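# From Diversion Ratios to a Learnability Dichotomy in Combinatorial Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observed environments are needed to predict aggregate combinatorial choices under the separable representative agent model. Environments are drawn from an unknown distribution, and the perturbation functions are only assumed strictly convex and continuously differentiable. Our main result is a dichotomy for every class of binary selection problems that contains route choice on acyclic networks and is closed under joining two problems at a shared element. If all its polytopes are box-totally dual integral, then $O(n^2/\epsilon)$ environments suffice to predict all $n$ selection probabilities within $\epsilon$ with constant confidence, by convex quadratic programming. Otherwise some members need $2^{\Omega(n)}$ environments for constant accuracy, even with exact probabilities, adaptive experiments and unlimited computation. Both bounds come from one quantity: how far other probabilities can move when a change in one utility barely moves its own. Assignments and matroid intersections are learnable. Nonbipartite matching, the traveling salesman problem and knapsack have instances that need exponentially many environments in the number of nodes, cities or items. These worst-case instances use perturbations of widely different curvatures, and a polynomial bound on the curvature ratio restores polynomial sample size on every 0–1 polytope.

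## 1 Introduction

A planner who has seen how a population was routed or matched in past environments would like to know what it will do in a new one. Ruan, Murthy and Natarajan [2025] address this problem with the separable representative agent model (s-RAM). Aggregate choice maximizes an unknown separable concave utility over a 0–1 polytope, and environments differ in which elements are available. They characterize the datasets that the model can explain and bound counterfactuals by integer programming. Their experiments suggest that predictions improve as environments accumulate, and they propose extending the approach to the traveling salesman and knapsack problems.

This leaves a basic question open. A problem with $n$ elements has up to $2^n$ environments, so the model is useful only if a few of them are informative about the rest. *On which polytopes is this the case?*

The answer comes from comparative statics. Change the utility of one element, and compare the movement of another element's probability with the movement of its own. In demand analysis, this quotient is called a *diversion ratio*. We show that small diversion makes prediction possible, and that large diversion makes it impossible once a small network is attached. Table 1 lists the consequences.

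**Table 1.** Environments needed in the worst case, with confidence $4/5$.

| Problem | Accuracy | Environments |
|---|---|---|
| Shortest or longest paths in acyclic networks | $\epsilon$ | at most $45n^2/\epsilon$ |
| Assignment (bipartite matching) | $\epsilon$ | at most $45n^2/\epsilon$ |
| Selection under one or two matroid constraints | $\epsilon$ | at most $45n^2/\epsilon$ |
| Perfect matching in general graphs | $0.49$ | $2^{\Omega(\text{nodes})}$ |
| Traveling salesman tours | $0.49$ | $2^{\Omega(\text{cities})}$ |
| Knapsack with unrestricted integer weights | $0.49$ | $2^{\Omega(\text{items})}$ |

Our contributions are as follows.

1. **A dichotomy.** Consider classes that contain acyclic route choice and are closed under joining problems at an element. Such a class is learnable from polynomially many environments if and only if all its polytopes are box-totally dual integral (box-TDI). A single exception forces an exponential lower bound (Theorem 4).

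2. **The quantity that governs sample size.** For every 0–1 polytope, diversion bounds the error of a predictor based on convex programming (Theorem 2). After a network of logarithmic size is attached, diversion also bounds the error of every predictor from below (Theorem 3). The largest diversion ratio equals the circuit imbalance of the faces of the polytope (Theorem 1).

3. **Limits of the proposed extensions.** Without further assumptions on the perturbations, no method learns the s-RAM from polynomially many environments on all traveling salesman or knapsack instances. The same holds for nonbipartite matching, where optimization is easy, and for polytopes with linear-size descriptions (Theorem 5). Bounding the curvature ratio removes the obstacle (Proposition 3).

Section 2 describes the model and earlier work, and Section 3 introduces diversion. Sections 4 and 5 give the upper and lower bounds, and Section 6 applies them to combinatorial problems. All proofs are in the appendix.

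## 2 Model Description and Related Literature

### 2.1 Problem Description

A *selection set* is a nonempty set $\mathcal X\subseteq\{0,1\}^n$. Its coordinates are called *elements*, and $P=\operatorname{conv}(\mathcal X)$. An *environment* is a set $I\subseteq[n]$ of available elements for which
$$\mathcal X^I=\{x\in\mathcal X: x_j=0\ \text{ for all } j\notin I\}$$
is nonempty. Its convex hull $P^I$ is a face of $P$.

The analyst knows $\mathcal X$. She observes the selection probabilities in $K$ environments, drawn independently from an unknown distribution. She must then predict the probabilities $p(I)$ in a fresh environment $I$ from the same distribution. Let $K^*(\mathcal X,\epsilon)$ be the least $K$ for which some predictor $\hat p$ satisfies
$$\Pr\big(\|\hat p(I)-p(I)\|_\infty>\epsilon\big)\le 1/5$$
for every s-RAM and every distribution. Probabilities are taken over both the data and $I$. A class of selection sets is *learnable* if $K^*$ is bounded on the class by a polynomial in $n$ and $1/\epsilon$.

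The *route set* of a directed acyclic network consists of the incidence vectors of its $s$–$t$ paths. To *glue* $\mathcal X$ and $\mathcal Y$ at elements $j$ and $j'$, form
$$\{(x,y)\in\mathcal X\times\mathcal Y: x_j=y_{j'}\}$$
and merge the two equal coordinates. The result is a pair of decisions that share one element. We only glue when the result is nonempty.

### 2.2 The s-RAM Model

**Assumption 1.** Each perturbation $c_j:[0,1]\to\mathbb R$ is strictly convex and continuously differentiable.

Given utilities $\nu_j$, the agent minimizes $\sum_j C_j(x_j)$ over $P^I$, where $C_j(t)=c_j(t)-\nu_jt$. We identify an s-RAM with its marginal costs $g_j=C_j'$, which are arbitrary continuous, strictly increasing functions. Write $g(x)=(g_j(x_j))_{j\in[n]}$. The choice $p^g(I)$ is the unique $p\in P^I$ with
$$g(p)^\top(x-p)\ge0\qquad\text{for all }x\in P^I.\tag{1}$$
Assumption 1 is in force throughout. We do not assume that an inequality description of $P$ is known.

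### 2.3 Related Literature

**2.3.1 Choice modeling.** The s-RAM corresponds to the marginal distribution model of Natarajan et al. [2009]. It includes additive perturbed utility [Fudenberg et al. 2015] and is closely related to perturbed utility route choice [Fosgerau et al. 2022]. Nonparametric prediction was developed for assortments by Ruan et al. [2022] and for 0–1 polytopes by Ruan, Murthy and Natarajan [2025].

**2.3.2 Learning from optimal decisions.** General concave utilities cannot be learned from demand data [Beigman and Vohra 2006], but several structured families can [Balcan et al. 2014]. The closest positive result is that of Zadimoghaddam and Roth [2012]. They learn separable concave utilities with bounded second derivatives under one budget constraint, by tracking marginal utilities on a grid. Bertsimas et al. [2015] study nonparametric inverse equilibrium problems. Fatemi et al. [2026] obtain tight bounds for inverse optimization with finitely many linear parameters, using the scenario method of Calafiore and Campi [2005]. Our predictor also uses a grid and the scenario method. What we add is to identify when a grid is adequate without quantitative regularity, and to show that otherwise every method can fail.

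**2.3.3 Sensitivity and polyhedra.** The ripple theorem of Granot and Veinott [1985] bounds diversion by one in network flows, and Hochbaum and Shanthikumar [1990] prove proximity bounds for separable convex programs. Theorem 1 adapts their circuit arguments to the faces of a polytope. Circuit imbalance is surveyed by Ekbatani et al. [2022], and Chervet et al. [2021] characterize box-TDI polyhedra through their faces. Borgwardt et al. [2025] show that many inequality systems, including the matching system, have exponential circuit imbalance. Their measure belongs to an inequality system, whereas ours depends only on the direction spaces of faces.

## 3 Step 1: Measuring Diversion in a Polytope

Let $\mathbf 1_j$ be the $j$th unit vector. The model $g+\tau\mathbf 1_j$ is obtained from $g$ by lowering the utility $\nu_j$ by $\tau$.

**Definition 1.** The *diversion modulus* $\omega_{\mathcal X}(h)$ is the supremum of $\|x-y\|_\infty$ over all pairs
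$$x=p^g(I),\qquad y=p^{g+\tau\mathbf 1_j}(I)\qquad\text{with }|x_j-y_j|\le h,$$
where $g$, $I$, $j$ and $\tau$ are arbitrary.

This modulus has a geometric description. For a face $F$, let $\operatorname{lin}F$ be the span of the differences of its points. A nonzero vector of a subspace is *elementary* if its support is minimal. Define
$$\kappa(\mathcal X)=\max\Big\{\frac{|z_i|}{|z_j|}: F\text{ a face of }P,\ z\text{ elementary in }\operatorname{lin}F,\ z_j\neq0\Big\},$$
with $\kappa=1$ if $P$ is a point.

A polytope is *box-TDI* if it has a description that remains totally dual integral after any rational bounds $l\le x\le u$ are added. We then also call $\mathcal X$ box-TDI. Examples include polytopes with totally unimodular descriptions, matroid polytopes and matroid intersection polytopes [Schrijver 2003].

**Theorem 1 (Diversion equals facial imbalance).** *If $|\mathcal X|\ge2$, then $\omega_{\mathcal X}(h)\le\kappa(\mathcal X)\,h$ for all $h>0$, with equality for all sufficiently small $h$. In particular, diversion ratios never exceed one if and only if $\mathcal X$ is box-TDI.*

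**Example 1 (Nested bundles).** A subscriber must pick exactly two of three options, and a nonsubscriber picks none:
$$\mathcal B=\{(y,y',\alpha,\alpha')\in\{0,1\}^4: y'+\alpha+\alpha'=2y\}.$$
Let the first option be a subscription to another such bundle, and continue for $k$ levels. This glues $k$ copies of $\mathcal B$ into a set $\mathcal B_k$. By Lemma A.2, its convex hull is given by
$$y_\ell+\alpha_\ell+\alpha_\ell'=2y_{\ell-1},\qquad y_\ell,\ \alpha_\ell,\ \alpha'_\ell\le y_{\ell-1}\le1\qquad(\ell=1,\dots,k).$$
Fixing every $\alpha_\ell$ and $\alpha'_\ell$ at $1/2$ leaves the segment on which $1-y_\ell=2^\ell(1-y_0)$ and $0\le1-y_0\le2^{-k}$. Along it, $y_0$ moves by $2^{-k}$ while $y_k$ moves by $1$. Lemma A.3 therefore gives $\omega_{\mathcal B_k}(h)=1$ for all $h>2^{-k}$.

## 4 Step 2: Predicting When Diversion Is Small

### 4.1 A Convex Formulation for Prediction

Fix an integer $L\ge1$ and put $h=1/L$. A *report* for an environment $I$ is a point $\tilde p$ that lies in the smallest face of $P$ containing $p^g(I)$ and satisfies $\|\tilde p-p^g(I)\|_\infty\le h$. The exact probability vector is always a report.

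For an array $\theta=(\theta_{j,s})$ with $j\in[n]$ and $-2\le s\le L+2$, let $g^\theta_j$ be the piecewise linear function on $[-2h,1+2h]$ with $g_j^\theta(sh)=\theta_{j,s}$. Given pairs $(I_k,\tilde p^k)$ for $k\in[K]$, solve
$$\begin{aligned}
\min_{\theta,w}\quad&\|\theta\|_2^2\\
\text{s.t.}\quad&\theta_{j,s+1}-\theta_{j,s}\ge1&&\forall j,s,\\
&g^\theta_j(\tilde p^k_j-2h)\le w^k_j\le g_j^\theta(\tilde p^k_j+2h)&&\forall j,k,\\
&(w^k)^\top(x-\tilde p^k)\ge0&&\forall k,\ \forall x\in\mathcal X^{I_k}.
\end{aligned}\tag{2}$$
The prediction $\hat p(I)$ is the choice in $I$ of the s-RAM $g^{\hat\theta}$, where $\hat\theta$ solves (2). Put
$$\eta_L=n\,\omega_{\mathcal X}(2/L)+1/L.$$

**Theorem 2 (Small diversion suffices).** *Let the pairs $(I_k,\tilde p^k)$ be independent and identically distributed environments and reports of an s-RAM $g$. Then (2) is feasible, and for a fresh environment $I$,*
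$$\Pr\big(\|\hat p(I)-p^g(I)\|_\infty>\eta_L\big)\le\frac{n(L+5)}{K+1}.$$
*For rational data, fitting and prediction take time polynomial in $n$, $L$, $K$ and the input length whenever linear optimization over $\mathcal X$ takes polynomial time.*

The theorem also covers sample averages. Suppose $\tilde p^k$ averages $S$ independent choices from $\mathcal X^{I_k}$ with mean $p^g(I_k)$. Each choice lies in the smallest face containing its mean. By Hoeffding's inequality, the failure probability therefore rises by at most $2nKe^{-2S/L^2}$.

Combining several grids gives a rate for the expected error.

**Proposition 1.** *With exact probabilities and $K\ge2$, some predictor has expected error $O(\kappa(\mathcal X)\,n^2\log K/K)$ in the maximum norm, for every s-RAM and every distribution.*

### 4.2 Misspecification and Bounded Curvature

Small diversion also prevents a best-fitting s-RAM from overfitting data that the model did not generate.

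**Proposition 2.** *For each $L$ there is a set $\mathcal H$ of s-RAMs, with $\log|\mathcal H|=O(n^2L(n+\log L))$, such that every s-RAM is within $\eta_L$ of one member of $\mathcal H$ in all environments simultaneously.*

*Consequently, let $K$ pairs $(I,y)$ with $y\in[0,1]^n$ be drawn independently from any distribution. With probability at least $1-\delta$, for every s-RAM $g$ the sample mean and the expectation of $\|p^g(I)-y\|_\infty$ differ by at most $2\eta_L+\sqrt{\log(2|\mathcal H|/\delta)/(2K)}$.*

On polytopes with large diversion, a restriction on the perturbations can replace the geometric condition.

**Proposition 3.** *Suppose all difference quotients of all the $g_j$ lie in $[\mu,R\mu]$, for some $\mu>0$ and a known $R$. Add the constraints $\theta_{j,s+1}-\theta_{j,s}\le R$ to (2). Then, for every $\mathcal X$, Theorem 2 holds with $(2\sqrt{nR}+1)/L$ in place of $\eta_L$.*

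## 5 Step 2′: Limits to Prediction When Diversion Is Large

**Theorem 3 (Small diversion is necessary).** *Let $r\ge1$ and suppose $\omega_{\mathcal X}(2^{-r-3})>\epsilon>0$. Gluing at most two route sets to $\mathcal X$ gives a set $\mathcal X^+$, with at most $n+r+5$ elements, that has the following property.*

*There is a distribution in which $r$ elements are available independently with probability $1/2$ and the availability of the others is fixed. Under it, every predictor that uses $K$ environments satisfies*
$$\Pr\big(\|\hat p(I)-p^g(I)\|_\infty>\epsilon/2\big)\ge\frac12\Big(1-\frac K{2^r}\Big)$$
*for some s-RAM $g$. This remains true if the predictor chooses its $K$ environments adaptively before seeing $I$, and is told all utilities and all perturbation functions but one.*

The attached network is a Wheatstone bridge. The $r$ elements that may fail determine which of $2^r$ short intervals contains the flow on one arm. The shape of that arm's marginal cost on the interval tips the bridge slightly to one side, and diversion in $\mathcal X$ amplifies the difference. The shapes on different intervals are unrelated, and any environment reveals at most one of them.

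The proof also shows that, with probability at least $1-K/2^r$, two s-RAMs that reproduce all the data exactly differ by more than $\epsilon$ at $I$. Prediction intervals that are valid for all consistent models are then wide as well.

Together, the two bounds characterize learnability.

**Corollary 1.** *Let $\mathscr C$ be a class that is closed under gluing route sets to its members. Then $\mathscr C$ is learnable if and only if there is a polynomial $\pi$ such that $\omega_{\mathcal X}\big(1/\pi(n,1/\epsilon)\big)\le\epsilon$ for all $\mathcal X\in\mathscr C$ and $\epsilon\in(0,1)$.*

The factor $\kappa/K$ in Proposition 1 is also unavoidable. Fix $\mathcal X$ with $|\mathcal X|\ge2$, let $K$ be large, and take $2K\le2^r<4K$. By Theorems 1 and 3, every predictor has worst-case expected error $\Omega(\kappa(\mathcal X)/K)$ on $\mathcal X^+$. This set has $O(\log K)$ additional elements, and $\kappa(\mathcal X^+)\le\kappa(\mathcal X)$ by Lemma A.2.

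## 6 Which Combinatorial Problems Are Learnable

Diversion ratios multiply along a chain of glued copies. Any ratio above one therefore becomes exponential, which yields our main result.

**Theorem 4 (Dichotomy).** *Let $\mathscr C$ be a class of selection sets that contains all route sets and is closed under gluing.*

*(a) If every member is box-TDI, then $K^*(\mathcal X,\epsilon)\le45n^2/\epsilon$ for all $\mathcal X\in\mathscr C$ and $\epsilon\in(0,1)$.*

*(b) Otherwise there are constants $\epsilon,\gamma>0$ and members with arbitrarily large $n$ for which $K^*(\mathcal X,\epsilon)\ge2^{\gamma n}$.*

*The class of all box-TDI selection sets satisfies the hypotheses. It is therefore the largest learnable class that does so.*

There are at most $2^n$ environments. In case (b), the s-RAM thus improves on memorization by at most a constant factor in the exponent. Case (a) covers every application listed in Table 1 of Ruan, Murthy and Natarajan [2025]. The next theorem treats the two extensions they propose, and two easier problems.

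**Theorem 5.** *For every $r\ge1$ there is a selection set of each of the following kinds on which every predictor that uses at most $2^{r-1}$ environments errs by more than $0.49$ with probability at least $1/4$, for some s-RAM:*

1. *a set with $O(r)$ elements whose convex hull is described by $O(r)$ constraints with coefficients in $\{0,\pm1,\pm2\}$;*
2. *the perfect matchings of a simple graph with $O(r)$ nodes and edges;*
3. *the tours of a complete graph on $O(r)$ cities;*
4. *the feasible solutions of a knapsack problem with $O(r)$ items and exponentially large weights.*

*In each case, $r$ elements are available independently with probability $1/2$ and all others are always available. The strengthenings in the last sentence of Theorem 3 also hold.*

## 7 Conclusion and Future Work

Whether an s-RAM can be learned from a few environments depends on how strongly the polytope amplifies small changes. Among classes that contain route choice and are closed under gluing, the boundary is exactly box-total dual integrality. Beyond it, polynomial worst-case guarantees require more than Assumption 1, and bounded curvature is one sufficient addition.

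Three questions remain. We do not know the optimal power of $n$ in Theorem 4(a). Our general lower bound attaches a network, so it does not determine the sample size for each individual polytope. Finally, it would be useful to know which distributions of environments make nonbipartite matching learnable without curvature restrictions.

## A Proofs of the Results

### A.1 Preliminaries

We use three published facts.

- **(F1)** Every vector $d$ of a subspace is a sum of elementary vectors $z$ such that $z_id_i>0$ whenever $z_i\ne0$ [Ekbatani et al. 2022, Lemma 2.1].
- **(F2)** A subspace is the kernel of a totally unimodular matrix if and only if the nonzero entries of each elementary vector have equal magnitude [Ekbatani et al. 2022, Theorem 3.4, due to Cederbaum].
- **(F3)** A polyhedron is box-TDI if and only if the affine hull of each face is defined by equations with a totally unimodular matrix [Chervet et al. 2021, Theorem 1.4].

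By (F2) and (F3), $\mathcal X$ is box-TDI exactly when $\kappa(\mathcal X)=1$.

We also use the *penalty principle*. Let $\Lambda\ge0$ and $G$ be continuous on a compact set, with $\{\Lambda=0\}$ nonempty, and let $R_M\to0$ uniformly. As $M\to\infty$, every limit point of minimizers of $M\Lambda+G+R_M$ minimizes $G$ over $\{\Lambda=0\}$. This follows by comparing with a minimizer of the latter problem.

For a face $F$ of a polytope, $\sigma_F$ denotes an affine function that is nonnegative on the polytope and vanishes there exactly on $F$.

**Lemma A.1.** *Let $f$ and $g$ be s-RAMs that differ only at element $j$, and let $x=p^g(I)$ and $y=p^f(I)$. Then $(x_j-y_j)(g_j(x_j)-f_j(y_j))\le0$, and $x_j=y_j$ implies $x=y$. Moreover, $\|x-y\|_\infty\le\omega_{\mathcal X}(|x_j-y_j|)$.*

*Proof.* Adding the two instances of (1) gives
$$(g(x)-f(y))^\top(x-y)\le0.\tag{3}$$
Each term with $i\ne j$ is nonnegative, and is positive if $x_i\neq y_i$. This proves the first two claims. For $\tau=f_j(y_j)-g_j(y_j)$, the models $f$ and $g+\tau\mathbf 1_j$ have the same marginal costs at $y$. Hence $y=p^{g+\tau\mathbf 1_j}(I)$ by (1), which proves the last claim. ∎

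**Lemma A.2.** *Let $\mathcal Z$ be obtained by gluing $\mathcal X$ and $\mathcal Y$ at $j$ and $j'$. Then*
$$\operatorname{conv}(\mathcal Z)=\{(x,y)\in\operatorname{conv}(\mathcal X)\times\operatorname{conv}(\mathcal Y):x_j=y_{j'}\},$$
*and $\kappa(\mathcal Z)\le\kappa(\mathcal X)\kappa(\mathcal Y)$.*

*Proof.* Two distributions on $\mathcal X$ and $\mathcal Y$ that give the shared bit the same probability can be coupled so that the bits agree. This proves the formula.

Let $(x,y)$ lie in the relative interior of a face $H$, and let $F$ and $G$ be the smallest faces containing $x$ and $y$. By the formula, $\operatorname{lin}H$ consists of the pairs $(z,z')\in\operatorname{lin}F\times\operatorname{lin}G$ with $z_j=z'_{j'}$. Let such a pair be elementary.

If $z_j=0$, minimality forces one of $z,z'$ to vanish and the other to be elementary. If $z_j\neq0$, then (F1) and scaling give an elementary $\tilde z\in\operatorname{lin}F$ with $\tilde z_j=z_j$ and support inside that of $z$. Since $(\tilde z,z')\in\operatorname{lin}H$, the two supports are equal, so $z$ is elementary. The same holds for $z'$. Comparing entries through the shared one proves the bound. ∎

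**Lemma A.3.** *Let $F$ be a face of $P$. Suppose $S=\{v\in F:v_i=\bar x_i\ \forall i\in J\}$ is a segment on which $v_j$ is not constant. Then $\omega_{\mathcal X}(h)\ge\|x-y\|_\infty$ for all $x,y\in S$ and $h>|x_j-y_j|$. The bound is witnessed in the environment $[n]$.*

*Proof.* The cost
$$M\Big(\sigma_F(v)+\sum_{i\in J}(v_i-\bar x_i)^2\Big)+(v_j-t)^2+\frac{\|v\|_2^2}{M}$$
defines an s-RAM, and changing $t$ changes only $\nu_j$. By the penalty principle, its minimizer over $P$ tends to $x$ when $t=x_j$ and to $y$ when $t=y_j$. ∎

### A.2 Proof of Theorem 1

Write $\kappa=\kappa(\mathcal X)$. Fix $g$, $I$ and $j$, and let $x(\tau)=p^{g+\tau\mathbf 1_j}(I)$. Uniqueness of the minimizer makes $x(\tau)$ continuous. By Lemma A.1, $x_j(\tau)$ is nonincreasing. We claim that
$$\|x(\tau')-x(\tau)\|_\infty\le\kappa\,|x_j(\tau')-x_j(\tau)|.\tag{4}$$

Suppose first that both points lie in the relative interior of the same face $F$ of $P^I$, which is also a face of $P$. By (1), both marginal cost vectors are orthogonal to $\operatorname{lin}F$. So is their difference $\Delta$, taken in the same order as $d=x(\tau')-x(\tau)$. For $i\neq j$ with $d_i\ne0$, we have $\Delta_id_i>0$.

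Decompose $d=\sum_m z^m$ by (F1). If $z^m_j=0$, then $\Delta^\top z^m>0$, a contradiction. Hence every $z^m_j$ is nonzero and has the sign of $d_j$, so
$$\|d\|_\infty\le\sum_m\|z^m\|_\infty\le\kappa\sum_m|z^m_j|=\kappa|d_j|.$$

Now take any $\tau<\tau'$. Let $T_F$ be the closure of the set of parameters in $[\tau,\tau']$ whose choice lies in the relative interior of $F$. By continuity, (4) holds for any two parameters in $T_F$.

Start at $\tau_0=\tau$. If $\tau_k<\tau'$, then some $T_F$ contains a sequence strictly decreasing to $\tau_k$, because there are finitely many faces. It therefore contains $\tau_k$, and we set $\tau_{k+1}=\max T_F>\tau_k$. No face is used twice, so the process reaches $\tau'$. Summing over the steps and using the monotonicity of $x_j$ proves (4). Thus $\omega_{\mathcal X}(h)\le\kappa h$.

For the converse, choose $F$ and an elementary $z\in\operatorname{lin}F$ with $\|z\|_\infty=\kappa|z_j|$. Fix the coordinates outside the support of $z$ at their values at a relative interior point of $F$. What remains is a segment of positive length in direction $z$. Lemma A.3 gives $\omega_{\mathcal X}(h)\ge\kappa h$ for all small $h$. The last assertion follows from (F2) and (F3). ∎

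### A.3 Proofs of Theorem 2 and Propositions 1–3

Put $D=n(L+5)$. Let $\Theta_0\subseteq\mathbb R^D$ be defined by the first constraint of (2). Let $\Theta(I,\tilde p)$ be the set of $\theta$ for which some $w$ satisfies the other two constraints for the pair $(I,\tilde p)$. All these sets are polyhedra, so the optimal $\theta$ is unique whenever (2) is feasible.

*Feasibility.* Extend each $g_j$ to a strictly increasing function on $[-2h,1+2h]$. Multiply $g$ by a constant large enough that its grid values $\theta$ lie in $\Theta_0$. This changes no choice.

Let $p=p^g(I)$, let $\tilde p$ be a report, and put $w=g(p)$. There is a grid point within $h$ of $p_j$ on each side, so
$$g^\theta_j(\tilde p_j-2h)\le g^\theta_j(p_j-h)\le w_j\le g_j^\theta(p_j+h)\le g_j^\theta(\tilde p_j+2h).$$
By (1), $w^\top x$ is constant on the smallest face containing $p$. Hence $w^\top(x-\tilde p)=w^\top(x-p)\ge0$ on $P^I$. Thus $\theta\in\Theta(I,\tilde p)$ for every environment and every report.

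*Satisfied constraints give accurate predictions.* We claim that
$$\theta\in\Theta_0\cap\Theta(I,\tilde p)\quad\Longrightarrow\quad\|p^{g^\theta}(I)-p^g(I)\|_\infty\le\eta_L.\tag{5}$$
Take a witness $w$, and choose $s_j\in[-2h,2h]$ with $g^\theta_j(\tilde p_j+s_j)=w_j$. By (1), $\tilde p$ is the choice in $I$ of the shifted model $f_j(t)=g_j^\theta(t+s_j)$.

Pass from $g^\theta$ to $f$ one element at a time. Suppose the step at $j$ changes the choice from $x$ to $y$. Lemma A.1 and strict monotonicity give $(x_j-y_j)(x_j-y_j-s_j)\le0$. Hence $|x_j-y_j|\le2h$, and so $\|x-y\|_\infty\le\omega_{\mathcal X}(2h)$. Summing the $n$ steps and adding $\|\tilde p-p^g(I)\|_\infty\le h$ proves (5).

*Few observations determine the solution.* This is the argument of Calafiore and Campi [2005]. Let $\theta^*$ solve (2) for any finite list of pairs. The convex set
$$U=\{\theta\in\Theta_0:\|\theta\|_2<\|\theta^*\|_2\}$$
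and the sets $\Theta(I_k,\tilde p^k)$ have no common point. By Helly's theorem, some $D+1$ or fewer of these sets have no common point. One of them is $U$, since the others all contain $\theta^*$. So there is a sublist of at most $D$ pairs such that every sublist containing it has solution $\theta^*$.

*Proof of Theorem 2.* Add an independent pair $(I,\tilde p)$ to the data. For all but at most $D$ of the $K+1$ pairs, the solution computed without that pair satisfies its constraints. By exchangeability,
$$\Pr\big(\hat\theta\notin\Theta(I,\tilde p)\big)\le D/(K+1).$$
Now apply (5).

Program (2) is a convex quadratic program. So is the prediction problem, once each $x_j$ is split over the $L$ grid cells. The constraints of both can be separated using linear optimization over $\mathcal X^I$, which reduces to linear optimization over $\mathcal X$ by penalizing unavailable elements. The optimal $\theta$ and $x$ are rational of polynomial size, and the objectives are strongly convex in them. The ellipsoid method with rounding therefore finds them in polynomial time [Grötschel et al. 1988]. ∎

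*Proof of Proposition 1.* We select a grid in the manner of Lepskii [1991]. Run the predictor with $L=2^\ell$ for $\ell=0,\dots,\lceil\log_2K\rceil$. Let $B_\ell$ be the set of points of $P^I$ within $3n\kappa2^{-\ell}$ of the $\ell$th prediction. Output a point of $B_0\cap\dots\cap B_m$, where $m$ is the largest index for which this set is nonempty.

The true choice always lies in $B_0$. By Theorems 1 and 2, it lies outside $B_\ell$ with probability at most $6n2^\ell/K$. If $\ell$ is the first such index, the truth and the output both lie in $B_{\ell-1}$, so the error is at most $12n\kappa2^{-\ell}$. If there is no such index, the error is at most $6n\kappa/K$. The expected error is therefore at most
$$\big(72\kappa n^2\lceil\log_2K\rceil+6\kappa n\big)/K.\qquad∎$$

*Proof of Proposition 2.* Fix $g$. For each environment, write $p^g(I)$ as a convex combination of $n+1$ vertices of its smallest face, allowing repetitions. Round $n$ of the weights down to multiples of $h/n$, and move the remainder to the last vertex. This gives a report. Over all models, at most $2^{n+n(n+1)}(nL+1)^n$ pairs of an environment and such a report can occur.

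Solve (2) with one such report for every environment. By (5), the resulting model is within $\eta_L$ of $g$ everywhere. It is determined by at most $D$ pairs, which gives the bound on $|\mathcal H|$. The second assertion follows from Hoeffding's inequality and a union bound over $\mathcal H$. ∎

*Proof of Proposition 3.* For feasibility, extend $g$ with slope $\mu$ and multiply it by $1/(\mu h)$. It remains to replace (5). Let $x$ be the choice of $g^\theta$, and put $d=x-\tilde p$. With $s_j$ as above, write
$$g_j^\theta(x_j)-g_j^\theta(\tilde p_j+s_j)=m_j(d_j-s_j),\qquad m_j\in[L,RL].$$
Inequality (3) holds for any two models, and it gives $\sum_jm_jd_j^2\le\sum_jm_jd_js_j$. By the Cauchy–Schwarz inequality, $\|d\|_2\le\sqrt R\,\|s\|_2\le2h\sqrt{nR}$. The rest of the proof is unchanged. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

A *switch family of size $N$ and gap $\epsilon$* is a collection of s-RAMs $g^b$, indexed by $b=(b_0,\dots,b_{N-1})\in\{0,1\}^N$, with two properties.

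- **(S1)** The models differ only at one element $e$. There are disjoint open intervals $J_0,\dots,J_{N-1}$ such that $g^b_e(t)$ depends only on $b_a$ for $t\in J_a$, and does not depend on $b$ for other $t$.
- **(S2)** There are test environments $I_0,\dots,I_{N-1}$ and an element $i$ such that $|p_i^{g^b}(I_a)-p_i^{g^{b'}}(I_a)|>\epsilon$ whenever $b_a\ne b_a'$.

**Lemma A.4.** *Suppose a predictor knows a switch family and observes $K$ environments, possibly chosen adaptively. If $b$ and $a$ are independent and uniform, its error at $I_a$ exceeds $\epsilon/2$ with probability at least $(1-K/N)/2$.*

*Proof.* We first show that the choice in any environment $I$ depends on at most one bit of $b$, whose index depends only on $I$. Let $x$ be the choice for $b=0$. If $x_e$ lies in none of the intervals, then $x$ satisfies (1) for every $b$.

Otherwise $x_e\in J_a$ for some $a$, and $x$ is the choice whenever $b_a=0$. Let $y$ be the choice for $b=\mathbf 1_a$. If $y_e\notin J_a$, then $y$ also satisfies (1) for $b=0$. This forces $y=x$, a contradiction. So $y_e\in J_a$, and $y$ is the choice whenever $b_a=1$.

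The predictor thus reads at most $K$ bits. The test index $a$ is unread with probability at least $1-K/N$. In that case, flipping $b_a$ leaves the data and the prediction unchanged, and moves the true choice by more than $\epsilon$. At least one of the two equally likely values of $b_a$ then gives an error above $\epsilon/2$. ∎

*Proof of Theorem 3.* Put $N=2^r$ and $h=2^{-r-3}=1/(8N)$. By Lemma A.4, it suffices to construct a switch family of size $N$ and gap $\epsilon$ whose test environments have the stated form.

*The amplifier.* Choose $g$, $I$, $j$, $x$ and $y$ as in Definition 1, with $|x_j-y_j|\le h$ and $|x_i-y_i|>\epsilon$ for some $i$. By Lemma A.1, $x_j\ne y_j$. Since $P^I$ is a 0–1 polytope, its $j$th coordinate ranges over all of $[0,1]$.

For $t\in[0,1]$, let $\xi(t)$ minimize $\sum_{i'\ne j}C_{i'}(v_{i'})$ over $\{v\in P^I:v_j=t\}$. Then $\xi(x_j)=x$ and $\xi(y_j)=y$. The map $\xi$ is continuous. Indeed, if $t_k\to t$, mixing $\xi(t)$ with a vanishing weight on a suitable vertex gives feasible points at the levels $t_k$ that converge to $\xi(t)$. Every limit point of $\xi(t_k)$ is therefore optimal at level $t$, and so equals $\xi(t)$.

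Let $q$ denote either $v_j$ or $1-v_j$. Choose it so that its values at $x$ and $y$ are $m-d$ and $m+d$ in some order, where $m\le1/2$ and $0<d\le h/2$. If $q=1-v_j$, create it as an element by gluing on the route set of two parallel links.

*The network.* Take nodes $s,A,B,t$, the five links $sA,sB,AB,At,Bt$, and $r$ parallel links from $s$ to $t$. Form $\mathcal X^+$ by gluing link $AB$ to $q$.

Let $z_1,\dots,z_r$ be the flows on the parallel links, and put $T=1-\sum_\ell z_\ell$. The flows on the five links are, in order,
$$u,\qquad T-u,\qquad q,\qquad u-q,\qquad T-u+q.$$
They are feasible exactly when $z\ge0$ and $0\le q\le u\le T$.

For $a\in\{0,\dots,N-1\}$, the environment $I_a$ contains $I$, the five links, and those parallel links $\ell$ for which the digit of $2^{\ell-1}$ in $a$ is one. If every available parallel link carries $2^{\ell+1}h$, then $T$ equals
$$T_a=1-4ha\ge\tfrac12+4h.$$

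*The unknown function.* Put $\gamma_a=(T_a+m)/2$ and $J_a=(\gamma_a-h,\gamma_a+h)$. These intervals are disjoint and lie in $[0,1]$. Let $\beta_a=2b_a-1$.

Define a continuous function $\phi^b$ that vanishes outside the intervals. On $J_a$, it takes the value $-2\beta_ad$ at $\gamma_a+\beta_ad$ and is linear on each side of that point. Its nonzero slopes are $-2d/(h+d)\ge-2/3$ and $2d/(h-d)$. Hence $u+\phi^b(u)$ is strictly increasing. Set
$$\Psi^b=\tfrac12\big[u^2+(T-u)^2+(u-q)^2+(T-u+q)^2\big]+\int_0^u\phi^b(t)\,dt-mq.$$
This is a sum of functions of the five link flows. For fixed $T$, it is strictly convex in $(u,q)$, with
$$\partial_u\Psi^b=4u-2T-2q+\phi^b(u),\qquad\partial_q\Psi^b=T-2u+2q-m.$$
For $T=T_a$, both derivatives vanish at
$$u=\gamma_a+\beta_ad,\qquad q=m+\beta_ad.\tag{6}$$
This point is feasible, because $m-d\ge0$ and $T_a-m\ge2d$. It is therefore the unique minimizer when $T=T_a$.

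*The family.* Let $g^b$ be the s-RAM on $\mathcal X^+$ with total cost
$$M^2\sum_{\ell=1}^r(z_\ell-2^{\ell+1}h)^2+M\Psi^b+q^2+\sum_{i'=1}^nC_{i'}(v_{i'}).$$
Every element has a strictly convex, continuously differentiable cost. Property (S1) holds with $e=sA$.

Fix $a$ and $b$, drop the constant terms of the unavailable links, and divide the cost by $M$. By the penalty principle and (6), the choice in $I_a$ satisfies $q\to m+\beta_ad$ as $M\to\infty$. By Lemma A.2, the original elements interact with the network only through $q$, so they equal $\xi(v_j)$. They therefore converge to $x$ for one value of $b_a$ and to $y$ for the other. There are finitely many pairs $(a,b)$, so (S2) holds for large $M$. Finally, a uniform $a$ makes the $r$ parallel links available independently with probability $1/2$. ∎

*Proof of Corollary 1.* Suppose $\pi$ exists. Take the least integer $L\ge\max\{2\pi(n,2n/\epsilon),\,2/\epsilon\}$. Then $\eta_L\le\epsilon$, and Theorem 2 gives $K^*\le5n(L+5)$.

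Conversely, suppose $K^*(\mathcal X,\epsilon)\le A(n/\epsilon)^c$ on $\mathscr C$. If $\omega_{\mathcal X}(2^{-r-3})>\epsilon$, then Theorem 3 gives
$$2^{r-1}<K^*(\mathcal X^+,\epsilon/2)\le A\big(2n(r+6)/\epsilon\big)^c.$$
Since $(r+6)^c=O(2^{r/2})$, this forces $2^r=O((n/\epsilon)^{2c})$. Hence $\omega_{\mathcal X}(h)\le\epsilon$ for some $h$ that is inverse polynomial in $n/\epsilon$. ∎

### A.5 Proof of Theorem 4

(a) Here $\kappa=1$, so $\eta_L\le3n/L$. Take $L=\lceil3n/\epsilon\rceil$. Theorem 2 gives $K^*\le5n(L+5)\le45n^2/\epsilon$.

(b) Let $\mathcal Y\in\mathscr C$ have $\kappa(\mathcal Y)>1$. Choose a face $F$ of its convex hull and an elementary $z\in\operatorname{lin}F$ with $z_j=1$ and $|z_i|=\rho>1$.

The projection of $F$ to the coordinates $(j,i)$ is a convex hull of corners of the unit square, and it contains a segment of slope $\pm\rho$. It is therefore a triangle or the whole square, so its interior meets a diagonal of the square. Hence some relative interior point $\bar x$ of $F$ satisfies $\bar x_j=\bar x_i$ or $\bar x_j=1-\bar x_i$. Fix $\eta>0$ with $\bar x\pm\eta z\in F$.

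Take $k$ copies of $\mathcal Y$, with variables $x^1,\dots,x^k$. In the first case, glue them so that $x^{\ell+1}_j=x^\ell_i$. In the second, insert the route set of two parallel links so that $x_j^{\ell+1}=1-x_i^\ell$. The resulting set $\mathcal Y_k$ belongs to $\mathscr C$ and has $O(k)$ elements.

Consider the face on which every $x^\ell$ lies in $F$. In each copy, fix the coordinates outside the support of $z$ at their values in $\bar x$. Since $z$ is elementary, $x^\ell=\bar x+\tau_\ell z$ for some $\tau_\ell$. The gluing equations become $\tau_{\ell+1}=z_i\tau_\ell$ in the first case and $\tau_{\ell+1}=-z_i\tau_\ell$ in the second.

By Lemma A.2, the resulting set is a segment containing all solutions with $|\tau_k|\le\eta$. Between $\tau_k=0$ and $\tau_k=\eta$, the coordinate $x^1_j$ moves by $\eta\rho^{1-k}$ and $x_j^k$ moves by $\eta$. Lemma A.3 gives
$$\omega_{\mathcal Y_k}(h)\ge\eta\qquad\text{for all }h>\eta\rho^{1-k}.$$
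Given $r$, choose $k=O(r)$ with $\eta\rho^{1-k}<2^{-r-3}$. Theorem 3 with gap $\eta/2$ yields a member of $\mathscr C$ with $\Theta(r)$ elements and $K^*(\cdot,\eta/4)>2^{r-1}$.

Finally, route sets have totally unimodular descriptions, and gluing preserves $\kappa=1$ by Lemma A.2. So the class of all box-TDI sets satisfies the hypotheses. ∎

### A.6 Proof of Theorem 5

**Lemma A.5.** *Suppose $\mathcal X$ is the projection, onto some of the coordinates, of the vertex set of a face $F$ of $\operatorname{conv}(\mathcal Y)$. If $\mathcal X$ has a switch family of size $N$ and gap $\epsilon$, then so does $\mathcal Y$. Its test environments are obtained by making all additional elements available.*

*Proof.* Number the coordinates of $\mathcal X$ first, and let $C_i^b$ be the costs in its switch family. On $\mathcal Y$, use the cost
$$M\sigma_F(v)+\sum_{i\le n}C_i^b(v_i)+\frac1M\sum_{i>n}v_i^2.$$
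These s-RAMs satisfy (S1). The part of $F$ that is feasible in the enlarged environment $I_a$ projects onto $P^{I_a}$. By the penalty principle, the first $n$ coordinates of the choice converge to $p^{g^b}(I_a)$. Property (S2) consists of finitely many strict inequalities, so it holds for large $M$. ∎

*Part 1.* By Example 1, $\omega_{\mathcal B_{r+4}}(2^{-r-3})=1$, witnessed with all elements available. The proof of Theorem 3 gives a set $\mathcal Z=\mathcal B_{r+4}^+$ with a switch family of size $2^r$ and gap $0.98$. By Lemma A.2, its convex hull is described by the constraints of Example 1 and by flow constraints. Lemma A.4 proves part 1. For the other parts, it suffices to transfer this family by Lemma A.5.

*Part 2.* We show that $\mathcal Z$ is a coordinate projection of the set of perfect matchings of a graph of size $O(r)$. It is enough to represent $\mathcal B$, route sets, and gluing.

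- **The set $\mathcal B$.** Join each of $a_1,a_2,a_3$ to each of $d_1,d_2,d_3$. Add the edge $d_1d_2$, the three edges $a_ia_i'$, and a complete graph on $\{a_1',a_2',a_3',d'\}$. A perfect matching that avoids $d_1d_2$ uses no edge $a_ia_i'$. One that contains $d_1d_2$ uses exactly two of them. All four patterns occur, so the projection onto these four edges is $\mathcal B$.

- **Route sets.** Replace each internal node $v$ by an edge $v^-v^+$. Replace $s$ by $s^+$ and $t$ by $t^-$, and each link $vw$ by the edge $v^+w^-$. Since the network is acyclic, perfect matchings correspond to $s$–$t$ paths.

- **Gluing.** Let the edges $u_1v_1$ and $u_2v_2$ of two disjoint graphs represent the elements to be glued. Replace them by $u_1u_2$ and $v_1v_2$. Each graph has an even number of nodes, so a perfect matching uses both new edges or neither. Perfect matchings thus correspond to pairs of perfect matchings that agree on the two old edges, and $u_1u_2$ represents the shared element.

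To remove parallel edges, replace every edge by a path of three edges, and let the first edge of the path represent it. Call the resulting simple graph $G=(V,E)$.

*Part 3.* We use the construction of Yannakakis [1991]. Take cities $v,v',v''$ for each $v\in V$. Consider the face of tours that use only the edges of $G$, the edges $vv'$ and $v'v''$, and edges between doubly primed cities. Such a tour uses every $vv'$ and $v'v''$, so its edges in $G$ form a perfect matching. Conversely, every perfect matching extends to such a tour through the doubly primed cities. Hence this face projects onto the perfect matchings of $G$.

*Part 4.* Number the nodes $1,\dots,|V|$. Give edge $uv$ the weight $|V|^u+|V|^v$, and let the capacity be $W=\sum_{v\in V}|V|^v$. The weight of an edge set is $\sum_v\deg(v)\,|V|^v$, and all degrees are below $|V|$. By uniqueness of base-$|V|$ expansions, the weight equals $W$ exactly for perfect matchings. These are therefore the vertices of the face of the knapsack polytope on which the capacity constraint is tight. ∎
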